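# Strong second-order symmetric duality at regular solutions of multiobjective fractional programs, without generalized concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong duality theorems for second-order symmetric fractional programs assume generalized convexity in one variable and generalized concavity in the other. We remove the concavity assumption, over arbitrary closed convex cones, at solutions that we call regular. Such a solution has zero second-order directions and is a strict local maximizer of the weighted kernel in the inner variable. It is also weakly efficient when the equations defining the ratios are relaxed to one weighted inequality; for a single ratio whose denominator has a positive definite Hessian in the inner variable, ordinary optimality suffices. No linear independence, coercivity or nonsingular kernel Hessian is assumed. If both programs have regular solutions and the dual value is at least the primal value, as is automatic for one ratio, then the values agree with no invexity assumption at all.

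## 1. Introduction

Symmetric duality goes back to Dorn [7] and to Dantzig, Eisenberg and Cottle [5]. Second-order pairs were studied by Bector and Chandra [1], and with support functions by Hou and Yang [11]. Weir [18] and Yang, Wang and Deng [19] treated first-order multiobjective fractional pairs.

Ojha [15] combined these features. His strong duality theorem starts from a properly efficient primal solution and has four hypotheses: second-order pseudo-invexity in $x$, second-order pseudo-incavity in $y$, (I) definiteness of a matrix of second derivatives, and (II) linear independence of $k$ gradients. Related theorems cover higher-order terms (Gao [10]), cones (Jayswal, Prasad and Ahmad [12]; Kaur and Sharma [13]) and variational problems (Kumar, Mishra and Dubey [14]). All the results of this kind known to us obtain efficiency in the dual from weak duality, and so assume generalized convexity in both variables.

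We show that at a regular solution (Definition 3.2), second-order optimality itself supplies the global information in $y$.

- Theorem 3.3 proves strong duality from pseudo-invexity in $x$ alone. Pseudo-incavity and (II) are dropped, and a strict local maximum takes the place of (I). The data need only be $C^2$.
- Theorem 3.5 also drops pseudo-invexity, provided the dual has a regular solution whose value is at least the primal value.

For several objectives there is a price. Regularity asks for weak efficiency in a relaxed primal, and Example 2 shows that proper efficiency in the original primal is not enough. Also, for positive ratios the dual solution is properly efficient exactly when the dual objectives are bounded above. Example 5 shows that this can fail under the hypotheses of [15].

The main tool is Lemma 2.3, a local-to-global principle that needs no nondegeneracy or Palais–Smale condition. Its first-order analogue is false, since a local minimum at the only critical point need not be global (Calvert and Vamanamurthy [2]). The lemma was suggested by Smale's global Newton trajectories [17], and its proof uses a variant of Fukushima's regularized gap function [9]. We also use Dinkelbach's parametrization [6] and Danskin's argument for differentiating a maximum [4]. Weighted inequalities in place of componentwise equations appear in Egudo's fractional duals [8].

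## 2. Notations and preliminaries

The relations $<$ and $\leqq$ between vectors are componentwise, and $e=(1,\dots,1)^T$. The support function of a nonempty compact convex set $C$ is $S(x|C)=\max_{w\in C}x^Tw$. Its subdifferential at $x$ is $\{w\in C:x^Tw=S(x|C)\}$. For a closed convex cone $K$, we write $K^*=\{c:c^Ts\ge0\text{ for all }s\in K\}$, and $\Pi_K$ is the projection onto $K$.

**Definition 2.1.** In a vector minimization problem, a feasible point with value $\bar l$ is

- *weakly efficient* if no feasible value satisfies $l<\bar l$;
- *efficient* if no feasible value satisfies $l\leqq\bar l$ and $l\ne\bar l$;
- *properly efficient* if there is $M>0$ such that, whenever $l$ is a feasible value and $l_i<\bar l_i$, we have $\bar l_i-l_i\le M(l_j-\bar l_j)$ for some $j$.

For maximization, apply these definitions to the negated objectives.

**Definition 2.2.** Let $K\subset\mathbb R^m$ be a closed convex cone, $\psi\in C^2(\mathbb R^m)$ and $u\in K$. A vector $p$ is *admissible at $u$* if $c=\nabla\psi(u)+\nabla^2\psi(u)p$ satisfies $c\in K^*$ and $u^Tc=0$. The point $u$ is *stationary* if $p=0$ is admissible. Equivalently, $(s-u)^T\nabla\psi(u)\ge0$ for all $s\in K$.

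We use the Fritz John rule [3, Theorem 6.1.1] in the following form. Suppose that $u$ locally minimizes a $C^1$ function $\chi$ on $\{s\in K:\psi(s)\le\alpha\}$ and is not stationary for $\psi$. Then there is $\nu\ge0$ such that
$$c=\nabla\chi(u)+\nu\nabla\psi(u)\in K^*,\qquad u^Tc=0.\tag{1}$$
The multiplier of $\chi$ is nonzero because $u$ is not stationary.

**Lemma 2.3.** *Let $K$ and $\psi$ be as in Definition 2.2, and let $B$ be a closed ball. Assume:*

- *(A1) $\psi>0$ on $K\cap\partial B$, and $\psi\le0$ at some point of $K\cap B$;*
- *(A2) no stationary point has $\psi=0$;*
- *(A3) if $u\in K$, $\psi(u)>0$ and $p$ is admissible at $u$, then $p^T\nabla^2\psi(u)p\ge0$.*

*Then $\psi>0$ on $K\setminus B$, and $\psi(u)\to\infty$ as $|u|\to\infty$ in $K$.*

**Proof.** We may assume $K\not\subset B$. Put
$$V_0=\{u\in K\cap B:\psi(u)\le0\},\qquad Z_0=\{u\in V_0:\psi(u)=0\}.$$
By (A1) and the convexity of $K$, these are nonempty compact subsets of the interior of $B$.

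For $\alpha>0$, let $U_\alpha$ be the set of points joined to $V_0$ by a path in $K\cap\{\psi<\alpha\}$. Let $V_\alpha$ be its closure, and put $Z_\alpha=V_\alpha\cap\{\psi\ge0\}$. Then
$$U_\alpha=\bigcup_{0<\beta<\alpha}U_\beta,\qquad \bigcup_{\alpha>0}U_\alpha=K,\qquad V_\alpha\cap\{\psi<\alpha\}=U_\alpha.\tag{2}$$
The first two identities follow from compactness of paths and convexity of $K$. For the third, a point of $V_\alpha$ with $\psi<\alpha$ has a convex neighbourhood in $K$ that lies in $\{\psi<\alpha\}$ and meets $U_\alpha$.

For $\rho>0$ define
$$\gamma(u)=\max_{s\in K}\Big[(u-s)^T\nabla\psi(u)-\frac\rho2|s|^2\Big]=u^T\nabla\psi(u)+\frac1{2\rho}\big|\Pi_K(-\nabla\psi(u))\big|^2.$$
The maximizer is $\sigma=\Pi_K(-\nabla\psi(u))/\rho$. Write $d=u-\sigma$. Since $\frac12|\Pi_K|^2$ has gradient $\Pi_K$, the function $\gamma$ is $C^1$, and
$$\nabla\gamma=\nabla\psi+\nabla^2\psi\,d,\qquad d^T\nabla\psi=\gamma+\frac\rho2|\sigma|^2.\tag{3}$$

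A point of $K$ with $\gamma>0$ is not stationary. Conversely, at a nonstationary point, $\gamma>0$ for small $\rho$. The open sets $\{\gamma>0\}$ increase as $\rho$ decreases. By (A2) and compactness, we can therefore fix $\rho$ so that $\delta=\min_{Z_0}\gamma>0$. Fix $\kappa>0$ with $2\kappa+\kappa^2/(2\rho)<\delta$, and put $R=\max_{V_0}|u|$.

Call $\alpha\ge0$ *good* if $V_\alpha$ is compact, $V_\alpha\cap\{\psi\le0\}=V_0$, and $\gamma>0$ on $Z_\alpha$. The level $0$ is good. We shall show that every level is good.

*Step 1. If $\alpha$ is good, then $V_\alpha$ is relatively open in $K\cap\{\psi\le\alpha\}$.*

This is clear for $\alpha=0$. For $\alpha>0$, the set $U_\alpha$ is open in $K$, so by (2) we need only consider $u\in V_\alpha$ with $\psi(u)=\alpha$.

As $\gamma(u)>0$, there is $s\in K$ with $(s-u)^T\nabla\psi(u)<0$. Choose $\tau\in(0,1)$ and a convex neighbourhood $N$ of $u$ in $K$ such that, for every $u'\in N$, the function $\psi$ strictly decreases along the segment from $u'$ to $(1-\tau)u'+\tau s$. After shrinking $N$, the convex set $(1-\tau)N+\tau s$ lies in $K\cap\{\psi<\alpha\}$. Since $N$ meets $U_\alpha$, that convex set lies in $U_\alpha$.

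Now let $u'\in N$ with $\psi(u')\le\alpha$. Its segment, without the initial point, lies in $U_\alpha$. Hence $u'\in V_\alpha$.

*Step 2. If $\alpha$ is good, then*
$$\gamma(u)\ge\delta\quad\text{and}\quad 1+|u|^2\le(1+R^2)\exp(\psi(u)/\kappa)\qquad(u\in Z_\alpha).\tag{4}$$

Suppose that a $C^1$ function $\chi$ attains its minimum over $Z_\alpha$ at a point $u$ with $\psi(u)>0$. By Step 1, $u$ is a local minimizer of $\chi$ on $K\cap\{\psi\le\alpha\}$. It is not stationary, so (1) holds. We have $d^Tc=-\sigma^Tc\le0$, and $d^T\nabla\psi(u)>0$ by (3). Therefore
$$d^T\nabla\chi(u)\le0.\tag{5}$$

First take $\chi=\gamma$. By (1) and (3), $c=(1+\nu)\nabla\psi+\nabla^2\psi\,d$, so $p=d/(1+\nu)$ is admissible at $u$. But (3) and (5) give
$$d^T\nabla^2\psi\,d\le-d^T\nabla\psi<0,$$
contrary to (A3). Thus $\gamma$ attains its minimum over $Z_\alpha$ on $Z_0$, which proves the first inequality.

Next take $\chi=\psi-\kappa\log(1+|u|^2)$. By (3) and the first inequality,
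$$d^T\nabla\chi\ \ge\ \delta+\frac\rho2|\sigma|^2-2\kappa\,\frac{|u|^2+|u||\sigma|}{1+|u|^2}\ \ge\ \delta+\frac\rho2|\sigma|^2-2\kappa-\kappa|\sigma|\ >\ 0,$$
contrary to (5). So this $\chi$ also attains its minimum on $Z_0$, which proves the second inequality.

*Step 3. If $\alpha$ is good, so are all slightly larger levels.*

Let $N_\eta=\{u\in K:\operatorname{dist}(u,V_\alpha)\le\eta\}$. For small $\eta>0$, Step 1 and compactness give $N_\eta\cap\{\psi\le\alpha\}=V_\alpha$. The compact sets $N_\eta\cap\{\psi\ge0\}$ decrease to $Z_\alpha$, so we may also assume that $\gamma>0$ on $N_\eta\cap\{\psi\ge0\}$.

There is $\alpha'>\alpha$ such that $\psi\ge\alpha'$ on the compact set $\{u\in K:\operatorname{dist}(u,V_\alpha)=\eta\}$. For $\alpha<\beta\le\alpha'$, no path from $V_0$ in $K\cap\{\psi<\beta\}$ can leave $N_\eta$. Hence $V_\beta\subset N_\eta$, and $\beta$ is good.

*Step 4. If $\alpha>0$ and every level in $[0,\alpha)$ is good, then $\alpha$ is good.*

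By (2) and (4), $V_\alpha$ is compact and $V_\alpha\cap\{\psi\le0\}=V_0$. Each point of $Z_\alpha\setminus Z_0$ is a limit of points of $\bigcup_{\beta<\alpha}Z_\beta$. Hence $\gamma\ge\delta$ on $Z_\alpha$.

Steps 3 and 4 show that every level is good. By (2), $K\cap\{\psi\le0\}=V_0\subset B$. The growth of $\psi$ follows from (4). ∎

## 3. Symmetric duality

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be closed convex cones. For $i=1,\dots,k$, let $f_i,g_i\in C^2(\mathbb R^n\times\mathbb R^m)$, and let $C_i,E_i\subset\mathbb R^n$ and $D_i,H_i\subset\mathbb R^m$ be nonempty compact convex sets. Put
$$F_i=f_i(x,y)+S(x|C_i)-y^Tz_i,\qquad G_i=g_i(x,y)-S(x|E_i)+y^Tr_i,$$
$$F_i^*=f_i(u,v)-S(v|D_i)+u^Tw_i,\qquad G_i^*=g_i(u,v)+S(v|H_i)-u^Tt_i.$$
We assume that $G_i>0$ on $X\times Y$ for all $r_i\in H_i$. Then also $G_i^*>0$ on $X\times Y$ for all $t_i\in E_i$.

Objective values range over $\Omega=\{l\in\mathbb R^k:l>0\}$, which expresses the usual convention that the ratios are positive. When all $E_i$ and $H_i$ are $\{0\}$, we also allow $\Omega=\mathbb R^k$.

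Fix $\lambda>0$ with $\lambda^Te=1$. A solution of a problem in which $\lambda$ varies remains a solution when $\lambda$ is frozen. Define
$$\Delta_i=F_i-\tfrac12a^T\nabla_{yy}f_i\,a-l_i\big(G_i-\tfrac12b^T\nabla_{yy}g_i\,b\big),$$
$$c=\sum_i\lambda_i\big[\nabla_yF_i+\nabla_{yy}f_i\,a-l_i(\nabla_yG_i+\nabla_{yy}g_i\,b)\big],$$
$$\Delta_i^*=F_i^*-\tfrac12p^T\nabla_{uu}f_i\,p-L_i\big(G_i^*-\tfrac12q^T\nabla_{uu}g_i\,q\big),$$
$$c^*=\sum_i\lambda_i\big[\nabla_uF_i^*+\nabla_{uu}f_i\,p-L_i(\nabla_uG_i^*+\nabla_{uu}g_i\,q)\big].$$

**(MFP)** Minimize $l\in\Omega$ over $(x,y,z,r,l,a,b)$ subject to
$$\Delta_i=0,\quad z_i\in D_i,\quad r_i\in H_i\quad(1\le i\le k),\qquad -c\in Y^*,\quad y^Tc\ge0,\quad x\in X.$$

**(MFD)** Maximize $L\in\Omega$ over $(u,v,w,t,L,p,q)$ subject to
$$\Delta_i^*=0,\quad w_i\in C_i,\quad t_i\in E_i\quad(1\le i\le k),\qquad c^*\in X^*,\quad u^Tc^*\le0,\quad v\in Y.$$

For orthants this is the parametric pair of [15], with the following corrections. We restore the direction vectors missing from its printed constraints, and count $z_i$ and $w_i$ once. The quadratic terms in the denominators carry the sign used in its proof of weak duality.

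The relaxed problems **(RP)** and **(RD)** are obtained by replacing the $k$ equations with, respectively,
$$\sum_i\lambda_i\Delta_i\le0\qquad\text{and}\qquad\sum_i\lambda_i\Delta_i^*\ge0.$$

Write
$$P(x,y;z,r,l)=\sum_i\lambda_i(F_i-l_iG_i),\qquad Q(u,v;w,t,L)=\sum_i\lambda_i(F_i^*-L_iG_i^*).$$
For $L\in\Omega$ and $w,t,z,r$ in their sets, the definition of a support function gives
$$Q(x,v;w,t,L)\le P(x,v;z,r,L)=P(x,v;z,r,l)-\sum_i\lambda_iG_i(x,v,r_i)(L_i-l_i).\tag{6}$$

The customary hypotheses, at a dual and a primal feasible point respectively, are:

- **(Cx)** For each $x\in X$ there is $\eta_1$ with $\eta_1+u\in X$ such that $\eta_1^Tc^*\ge0$ implies $Q(x,v;w,t,L)\ge\sum_i\lambda_i\Delta_i^*$.
- **(Cy)** For each $v\in Y$ there is $\eta_2$ with $\eta_2+y\in Y$ such that $\eta_2^Tc\le0$ implies $P(x,v;z,r,l)\le\sum_i\lambda_i\Delta_i$.

These are second-order pseudo-invexity and pseudo-incavity in the form used in [15]. We recall the standard weak duality argument.

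**Theorem 3.1 (Weak duality).** *If a feasible point of (RP) satisfies (Cy) and a feasible point of (RD) satisfies (Cx), then $\sum_i\lambda_iG_i(x,v,r_i)(L_i-l_i)\le0$.*

**Proof.** We have $\eta_1^Tc^*=(\eta_1+u)^Tc^*-u^Tc^*\ge0$. Hence (Cx) gives
$$Q(x,v;w,t,L)\ge0\qquad(x\in X).\tag{7}$$
Similarly, (Cy) gives $P(x,v;z,r,l)\le0$. Now apply (6). ∎

**Definition 3.2.** Let $(\bar x,\bar y,\bar z,\bar r,\bar l,0,0)$ be feasible for (RP), and put $\varphi(y)=P(\bar x,y;\bar z,\bar r,\bar l)$. The point is a *regular primal solution* if

**(R)** $\bar y\in Y$ is a strict local maximizer of $\varphi$ on $Y$,

and one of the following holds:

- **(a)** the point is weakly efficient for (RP);
- **(b)** $k=1$, the point is optimal for (MFP), $\bar l>0$, and $\nabla_{yy}g_1(\bar x,y)$ is positive definite for all $y\in Y$.

A feasible point $(\bar u,\bar v,\bar w,\bar t,\bar L,0,0)$ of (RD) is a *regular dual solution* if $\bar u\in X$ is a strict local minimizer of $\varphi^*=Q(\cdot,\bar v;\bar w,\bar t,\bar L)$ on $X$, and one of the following holds:

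- **(a′)** the point is weakly efficient for (RD);
- **(b′)** $k=1$, the point is optimal for (MFD), $\bar L>0$, and $\nabla_{uu}g_1(u,\bar v)$ is negative definite for all $u\in X$.

**Theorem 3.3 (Strong duality).** *Let $(\bar x,\bar y,\bar z,\bar r,\bar l,0,0)$ be a regular primal solution.*

*(i) We have $\varphi(\bar y)=0>\varphi(v)$ for all $v\in Y\setminus\{\bar y\}$.*

*(ii) There are $\bar w,\bar t$ such that $(\bar x,\bar y,\bar w,\bar t,\bar l,0,0)$ is feasible for (RD). It is feasible for (MFD) if the primal point is feasible for (MFP).*

*(iii) Let (D) denote (RD) or (MFD), with the point in (ii) feasible for (D). If (Cx) holds at the feasible points of (D), then this point is efficient for (D). It is properly efficient if, in addition, the objectives of (D) are bounded above. When $\Omega=\{l>0\}$, this boundedness is also necessary for proper efficiency.*

**Proof.** By (R), choose a closed ball $B$ centred at $\bar y$ such that $\bar y$ is the unique maximizer of $\varphi$ on $Y\cap B$. Throughout, $x\in X$, $z_i\in D_i$ and $r_i\in H_i$.

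*Step 1. For $(x,z,r)$ near $(\bar x,\bar z,\bar r)$,*
$$\max_{y\in Y\cap B}P(x,y;z,r,\bar l)\ge0.\tag{8}$$

Consider case (a). For nearby $(x,z,r)$ and small $\varepsilon>0$, every maximizer of $P(x,\cdot\,;z,r,\bar l-\varepsilon e)$ on $Y\cap B$ lies in the interior of $B$. It therefore satisfies the constraints on $c$ with $a=b=0$. If the maximum were nonpositive, (RP) would have the feasible value $\bar l-\varepsilon e$. So the maximum is positive, and letting $\varepsilon\downarrow0$ gives (8).

In case (b), $\varphi(\bar y)=0$. Thus at $(\bar x,\bar z,\bar r)$ the ratio $F_1/G_1$ has its unique maximum on $Y\cap B$ at $\bar y$, with value $\bar l$. For nearby $(x,z,r)$, its maximum $l$ is positive and is attained at some $y$ in the interior of $B$. This $y$ locally maximizes $P(x,\cdot\,;z,r,l)$ on $Y$, with value $0$. It gives a feasible point of (MFP), so $l\ge\bar l$, and (8) follows.

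Feasibility gives $\varphi(\bar y)\le0$. Hence (8) implies $\varphi(\bar y)=0$ in both cases.

*Step 2. Proof of (ii).*

Put $h=\sum_i\lambda_i(f_i-\bar l_ig_i)$ and $A=\sum_i\lambda_i(C_i+\bar l_iE_i)$. Then
$$P(x,y;z,r,\bar l)=h(x,y)+S(x|A)-\sum_i\lambda_iy^T(z_i+\bar l_ir_i).$$
Fix $(x,z,r)$, and let $(x_\tau,z_\tau,r_\tau)=(1-\tau)(\bar x,\bar z,\bar r)+\tau(x,z,r)$. Let $y_\tau$ attain the corresponding maximum in (8). By uniqueness of the maximizer at $\tau=0$, we have $y_\tau\to\bar y$ as $\tau\downarrow0$.

Since $\varphi(y_\tau)\le0$, inequality (8) gives
$$P(x_\tau,y_\tau;z_\tau,r_\tau,\bar l)-\varphi(y_\tau)\ge0$$
for small $\tau$. Using the convexity of $S(\cdot|A)$, dividing by $\tau$ and passing to the limit, we obtain
$$\nabla_xh(\bar x,\bar y)^T(x-\bar x)+S(x|A)-S(\bar x|A)\ge\sum_i\lambda_i\bar y^T\big[z_i-\bar z_i+\bar l_i(r_i-\bar r_i)\big].\tag{9}$$

Taking $x=\bar x$ gives $\bar y^T\bar z_i=S(\bar y|D_i)$ and $\bar y^T\bar r_i=S(\bar y|H_i)$. Here we use that $\bar l_i>0$ or $H_i=\{0\}$.

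Taking $(z,r)=(\bar z,\bar r)$ shows that $\bar x$ minimizes the finite convex function $\nabla_xh(\bar x,\bar y)^Tx+S(x|A)$ on $X$. This function then has a subgradient at $\bar x$ whose negative is normal to $X$ [16, Theorem 27.4]. So there is $\xi\in A$ with
$$\bar x^T\xi=S(\bar x|A),\qquad\nabla_xh(\bar x,\bar y)+\xi\in X^*,\qquad\bar x^T\big(\nabla_xh(\bar x,\bar y)+\xi\big)=0.$$

Write $\xi=\sum_i\lambda_i(\bar w_i+\bar l_i\bar t_i)$ with $\bar w_i\in C_i$ and $\bar t_i\in E_i$. The first relation forces $\bar x^T\bar w_i=S(\bar x|C_i)$ and $\bar x^T\bar t_i=S(\bar x|E_i)$. At the resulting dual point we have $c^*=\nabla_xh+\xi$, $F_i^*=F_i$ and $G_i^*=G_i$. Thus $\Delta_i^*=\Delta_i$ and $\sum_i\lambda_i\Delta_i^*=\varphi(\bar y)=0$. This proves (ii).

*Step 3. Proof of (i).*

Put
$$\varphi_\varepsilon(y)=P(\bar x,y;\bar z,\bar r,\bar l-\varepsilon e)=\varphi(y)+\varepsilon\sum_i\lambda_iG_i(\bar x,y,\bar r_i).$$
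Fix $\varepsilon>0$ so small that $l=\bar l-\varepsilon e\in\Omega$ and $\varphi_\varepsilon<0$ on $Y\cap\partial B$. In case (b), require also $l>0$. We check the hypotheses of Lemma 2.3 for $K=Y$ and $\psi=-\varphi_\varepsilon$.

Condition (A1) holds because $\varphi_\varepsilon(\bar y)>0$.

A stationary point with $\varphi_\varepsilon=0$ would give, with $a=b=0$, a feasible point of (RP) of value $l<\bar l$. For $k=1$ it would also be feasible for (MFP). Hence (A2) holds.

Suppose that (A3) fails. Then there are $y\in Y$ and an admissible $p$ such that $\varphi_\varepsilon(y)<0$ and $p^TWp>0$, where $W=\nabla^2\varphi_\varepsilon(y)$. At $(\bar x,y,\bar z,\bar r,l,p,p)$ we have
$$-c\in Y^*,\qquad y^Tc=0,\qquad\sum_i\lambda_i\Delta_i=\varphi_\varepsilon(y)-\tfrac12p^TWp<0.\tag{10}$$
This contradicts (a).

In case (b), we use the two directions to restore equality. Put $A_f=\nabla_{yy}f_1(\bar x,y)$ and $A_g=l\nabla_{yy}g_1(\bar x,y)$. Then $A_g$ is positive definite and $W=A_f-A_g$. For real $\tau$, take
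$$a=p+\tau p,\qquad b=p+\tau A_g^{-1}A_fp.$$
Since $A_fa-A_gb=Wp$, the vector $c$ does not depend on $\tau$. The quantity
$$\Delta_1=\varphi_\varepsilon(y)-\tfrac12a^TA_fa+\tfrac12b^TA_gb$$
is a quadratic in $\tau$. It is negative at $\tau=0$ by (10), and its leading coefficient is
$$\tfrac12p^T(A_fA_g^{-1}A_f-A_f)p=\tfrac12p^T(W+WA_g^{-1}W)p>0.$$
So it has a real zero. This gives a feasible point of (MFP) with value $l<\bar l$, contradicting (b).

Lemma 2.3 now yields
$$\varphi(v)<-\varepsilon\sum_i\lambda_iG_i(\bar x,v,\bar r_i)\qquad(v\in Y\setminus B).\tag{11}$$
Together with the choice of $B$, this proves (i).

*Step 4. Proof of (iii).*

Take a feasible point of (D), and put $\mu_i(v)=\lambda_iG_i(\bar x,v,\bar r_i)>0$. Inequality (7) uses only (Cx). With (6) and (i), it gives
$$\sum_i\mu_i(v)(L_i-\bar l_i)\le\varphi(v)\le0.\tag{12}$$
This proves efficiency.

Suppose that $L_i>\bar l_i$ for some $i$, and put $\theta=\max_j(\bar l_j-L_j)$. By (12), $\theta>0$.

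- If $v\in B$, then (12) gives $L_i-\bar l_i\le\theta\sum_j\mu_j(v)/\mu_i(v)$. The last factor is bounded on the compact set $Y\cap B$.
- If $v\notin B$, then (11) and (12) give $\theta>\varepsilon$. So $(L_i-\bar l_i)/\theta$ is bounded whenever the objectives are bounded above.

Hence boundedness implies proper efficiency. Conversely, if $\Omega=\{l>0\}$, proper efficiency with constant $M$ gives $L_i\le\bar l_i+M\max_j\bar l_j$ at every feasible point. ∎

The primal problem does not impose $y\in Y$. The next result shows that in case (a) the familiar Hessian hypothesis implies all of (R), without (II).

**Proposition 3.4.** *If $(\bar x,\bar y,\bar z,\bar r,\bar l,0,0)$ is weakly efficient for (RP) and $\nabla^2\varphi(\bar y)$ is negative definite, then (R) holds.*

**Proof.** Put $\bar c=\nabla\varphi(\bar y)$. Feasibility gives $-\bar c\in Y^*$, $\bar y^T\bar c\ge0$ and $\varphi(\bar y)\le0$. Thus $\bar c^T(y-\bar y)\le0$ for $y\in Y$. If $\bar y\in Y$, Taylor's formula gives (R). Suppose therefore that $\bar y\notin Y$.

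Let $y$ be near $\bar y$, and let $c$ satisfy $-c\in Y^*$ and $y^Tc\ge0$. With $\varphi_\varepsilon$ as above and $\varepsilon>0$ small, solve $\nabla\varphi_\varepsilon(y)+\nabla^2\varphi_\varepsilon(y)p=c$. Weak efficiency gives $\varphi_\varepsilon(y)-\frac12p^T\nabla^2\varphi_\varepsilon(y)p>0$. Letting $\varepsilon\downarrow0$, we obtain
$$\varphi(y)-\tfrac12\big(c-\nabla\varphi(y)\big)^T\nabla^2\varphi(y)^{-1}\big(c-\nabla\varphi(y)\big)\ge0.\tag{13}$$

Suppose first that $\bar c\ne0$. By separation and scaling, there is $c'\in-Y^*$ with $\bar y^Tc'>|\bar c|^2$. For small $\tau>0$, the pair $y=\bar y-\tau\bar c$, $c=\bar c+\tau c'$ satisfies $y^Tc\ge0$. The left side of (13) is then $\varphi(\bar y)-\tau|\bar c|^2+O(\tau^2)<0$, a contradiction.

Suppose now that $\bar c=0$. Then (13) gives $\varphi(\bar y)=0$. Choose a closed ball $B$ centred at $\bar y$ and disjoint from $Y$, with $\varphi<0$ on $B\setminus\{\bar y\}$. For small $\varepsilon>0$, we have $\varphi_\varepsilon<0$ on $\partial B$, and $\varphi_\varepsilon$ attains its maximum over $B$ at an interior point. That maximum is positive by weak efficiency.

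The vector $c=0$ satisfies the primal constraints on $c$ at every $y$. So, as in Step 3, Lemma 2.3 applies to $-\varphi_\varepsilon$, now with $K=\mathbb R^m$. It shows that $\varphi_\varepsilon$ is negative on $Y$ and attains its maximum over $Y$. The maximizer gives a feasible point of (RP) with $a=b=0$ and value $\bar l-\varepsilon e$, a contradiction. ∎

The proofs of Theorem 3.3 and Proposition 3.4 apply equally to the dual. Exchange the two variables and cones, replace $P$ by $-Q$, and replace $\bar l-\varepsilon e$ by $\bar L+\varepsilon e$. This perturbation adds $\varepsilon\sum_i\lambda_iG_i^*>0$ to $-Q$. In case (b′), minimize $F_1^*/G_1^*$ in Step 1, and take $A_f=-\nabla_{uu}f_1$ and $A_g=-L\nabla_{uu}g_1$ in Step 3. This gives converse duality under (Cy) alone. Using part (i) on both sides removes both hypotheses.

**Theorem 3.5 (Strong duality without invexity).** *Let $(\bar x,\bar y,\bar z,\bar r,\bar l,0,0)$ and $(\bar u,\bar v,\bar w,\bar t,\bar L,0,0)$ be regular primal and dual solutions for the same $\lambda$. Then*
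$$\sum_i\lambda_iG_i(\bar x,\bar v,\bar r_i)(\bar L_i-\bar l_i)\le0,\tag{14}$$
*with strict inequality unless $(\bar x,\bar y)=(\bar u,\bar v)$. If $\bar l\leqq\bar L$, then $\bar l=\bar L$ and $(\bar x,\bar y)=(\bar u,\bar v)$. For $k=1$, these two equalities always hold.*

**Proof.** By Theorem 3.3(i), $\varphi(\bar v)\le0$, with equality only if $\bar v=\bar y$. By its dual counterpart, $\varphi^*(\bar x)\ge0$, with equality only if $\bar x=\bar u$. By (6), the left side of (14) is at most $\varphi(\bar v)-\varphi^*(\bar x)$. This proves the first assertion, and the second follows because the coefficients in (14) are positive.

For $k=1$, Theorem 3.3(i) and (ii) show that $\bar l$ is a feasible value of (MFD). Hence $\bar l\le\bar L$. ∎

**Remark.** Condition (a) costs nothing in the classical situation. Suppose that a primal and a dual feasible point have the same value, that (Cx) holds at the dual point, and that (Cy) holds throughout (RP). Then Theorem 3.1 shows that the primal point satisfies (a).

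We read the matrix in hypothesis (I) of [15] as
$$\nabla^2\varphi(\bar y)-\sum_i\lambda_i\nabla_y(F_i/G_i)(\nabla_yG_i)^T.$$
Because of the rank-one terms, we do not claim that (I) implies (R). Proposition 3.4 concerns $\nabla^2\varphi(\bar y)$ itself.

### Some special cases and examples

Let $g_i\equiv1$, $E_i=\{0\}$, $H_i=\{0\}$ and $\Omega=\mathbb R^k$. Then $c$ does not depend on $l$. A feasible point of (MFP) therefore satisfies (a) exactly when it minimizes $\lambda^Tl$ over (MFP).

(i) In this setting, Theorem 3.3 applies to every weighted-sum minimizer that has zero directions and satisfies (R).

(ii) For $k=1$ and orthants, we obtain pairs of the type in [11], and of the type in [1] when there are no support functions. Suppose that both programs have optimal solutions with zero directions. Suppose also that $\nabla_{yy}f$ is negative definite at the primal solution and $\nabla_{xx}f$ is positive definite at the dual solution. By Proposition 3.4 and Theorem 3.5, the optimal values are equal, with no global hypothesis on $f$ beyond $C^2$ smoothness.

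In the examples, $X=\mathbb R_+$ and all the compact sets are $\{0\}$. When the data are affine in $x$, (Cx) holds with $\eta_1=x-u$.

**Example 1 (the theorem applies where (Cy) and (I) fail).** Let $k=1$, $\Omega=(0,\infty)$, $Y=\mathbb R\times\mathbb R_+$, and
$$f=1+x+\tfrac12(x-1)y_1^2,\qquad g=1+y_2.$$
The constraints of (RP) give $(x-1)(y_1+a_1)=0$, $y_2\le0$ and $1+x\le l(1+y_2)$. So the origin is optimal, with $\bar l=1$. Here $\varphi=-\frac12y_1^2-y_2$ satisfies (R), and Theorem 3.3 applies.

However, $\nabla_{yy}P$ is singular everywhere, and the matrix in (I) is $\operatorname{diag}(-1,1)$. At the feasible point $x=2$, $y=0$, $l=3$, $a=b=0$, the function $P(x,\cdot)$ is unbounded above on $Y$. Thus (Cy) fails there for every choice of $\eta_2$.

**Example 2 (for $k=2$, proper efficiency in (MFP) cannot replace (a)).** Let $g_i\equiv1$, $\Omega=\mathbb R^2$, $Y=\mathbb R\times\mathbb R_+$, $\lambda=(\frac12,\frac12)$, and
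$$f_1=x+y_1-y_2-\tfrac12|y|^2,\qquad f_2=x-y_1-y_2-\tfrac12|y|^2+\beta(y).$$
Here $\beta$ is smooth, has compact support in $\{y:f_1(0,y)>\frac14\}$, and satisfies $\beta(1,0)=2$.

At feasible points of (MFP) with $y$ outside the support of $\beta$,
$$\lambda^Tl=x+y^Tc+\tfrac12|y+a|^2\ge0.$$
On the support, $l_1\ge\frac14+\frac12|a|^2$ and $l_2\ge-M(1+|a|^2)$ for a constant $M$. So the origin, with $\bar l=0$, is properly efficient. It has $\nabla^2\varphi=-I$ and independent gradients $(\pm1,-1)$. Yet $u=0$, $v=(1,0)$ gives the dual value $(\frac12,\frac12)>\bar l$.

**Example 3 (the first-order analogue is false).** Let $k=1$, $g\equiv1$, $\Omega=\mathbb R$, $Y=\mathbb R^2$, and
$$f=x-y_2^2-y_1^2(1+y_2)^3,$$
a polynomial of the kind considered in [2]. If $a=0$ is imposed, primal feasibility forces $y=0$. The origin is then optimal and has $\nabla^2\varphi=-2I$. The dual values $f(0,v)$ are unbounded above.

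**Example 4 (strictness in (R) and a dual hypothesis are needed).** Let $k=1$, $g\equiv1$, $\Omega=\mathbb R$ and $Y=\mathbb R_+$.

For $f=x+\max(y-1,0)^4$, the primal objective at feasible points is $x+\frac13\max(y-1,0)^4$. The origin is optimal, and $\bar y=0$ is a non-strict local maximizer of $\varphi$. The dual is unbounded.

For $f=x^2+x^4-y^2$, the primal objective is $x^2+x^4+yc+(y+a)^2\ge0$, so the origin is a regular primal solution. The dual points with $v=0$ and $c^*=0$ have values asymptotic to $u^4/3$. Thus a regular primal solution alone does not give strong duality.

**Example 5 (proper efficiency can fail in the dual).** Let $k=2$, $\Omega=\{l>0\}$, $Y=\mathbb R_+^2$ and $s=y_1-1$. Take
$$f_1=2+s,\qquad g_1=f_2=1,\qquad g_2=1+s+y_2+2(s^2+y_2^2).$$
For all $\lambda,l>0$, the function $P$ is a concave quadratic in $y$, and (Cy) holds with $\eta_2=v-y$. The dual values include
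$$\Big(2+s,\ \frac1{1+s+2s^2}\Big),\qquad s\ge-1.\tag{15}$$

For $\lambda=(\frac12,\frac12)$, the point $\bar x=0$, $\bar y=(1,0)$, $\bar l=(2,1)$ is feasible for both programs. By Theorem 3.1 and Proposition 3.4, it is a regular primal solution. The matrix in (I) is $-2I+\frac12ee^T$, which is negative definite. The gradients in (II) are $(1,0)$ and $(-1,-1)$, which are independent.

This point is properly efficient for (MFP) even when $\lambda$ varies. Indeed, by Theorem 3.1, no primal value lies strictly below a point of (15). For $\delta>0$:

- if $l_1=2-\delta$, then taking $s=-\delta/8$ gives $l_2\ge1+\delta/16$;
- if $l_2=1-\delta$, then taking $s=\delta/4$ gives $l_1\ge2+\delta/4$.

The first coordinate of (15) is unbounded. By Theorem 3.3(iii), the dual solution is efficient but not properly efficient.

## References

1. C. R. Bector and S. Chandra, Second order symmetric and self dual programs, *Opsearch* 23 (1986), 89–95.
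2. B. Calvert and M. K. Vamanamurthy, Local and global extrema for functions of several variables, *J. Austral. Math. Soc. Ser. A* 29 (1980), 362–368.
3. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
4. J. M. Danskin, The theory of max-min, with applications, *SIAM J. Appl. Math.* 14 (1966), 641–664.
5. G. B. Dantzig, E. Eisenberg and R. W. Cottle, Symmetric dual nonlinear programs, *Pacific J. Math.* 15 (1965), 809–812.
6. W. Dinkelbach, On nonlinear fractional programming, *Management Sci.* 13 (1967), 492–498.
7. W. S. Dorn, A symmetric dual theorem for quadratic programs, *J. Oper. Res. Soc. Japan* 2 (1960), 93–97.
8. R. R. Egudo, Multiobjective fractional duality, *Bull. Austral. Math. Soc.* 37 (1988), 367–378.
9. M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming* 53 (1992), 99–110.
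10. Gao Ying, Higher-order symmetric duality for a class of multiobjective fractional programming problems, *J. Inequal. Appl.* 2012, Article 142.
11. S. H. Hou and X. M. Yang, On second-order symmetric duality in nondifferentiable programming, *J. Math. Anal. Appl.* 255 (2001), 491–498.
12. A. Jayswal, A. K. Prasad and I. Ahmad, Second order multiobjective fractional symmetric duality over cone constraints, *Comm. Appl. Nonlinear Anal.* 20(4) (2013), 33–46.
13. A. Kaur and M. K. Sharma, Higher order symmetric duality for multiobjective fractional programming problems over cones, *Yugosl. J. Oper. Res.* 32 (2022), 29–44.
14. R. Kumar, V. N. Mishra and R. Dubey, Non-differentiable second-order symmetric multiobjective fractional variational programming with cones constraints, *RAIRO Oper. Res.* 58 (2024), 4553–4574.
15. D. B. Ojha, On second-order symmetric duality for a class of multiobjective fractional programming problem, *Tamkang J. Math.* 43 (2012).
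16. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
17. S. Smale, A convergent process of price adjustment and global Newton methods, *J. Math. Econom.* 3 (1976), 107–120.
18. T. Weir, Symmetric dual multiobjective fractional programming, *J. Austral. Math. Soc. Ser. A* 50 (1991), 67–74.
19. X. M. Yang, S. Y. Wang and X. T. Deng, Symmetric duality for a class of multiobjective fractional programming problems, *J. Math. Anal. Appl.* 274 (2002), 279–295.
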